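# A scenario-independent iteration bound for adaptive partition algorithms in stochastic programming problems with bounded data

Claude

*Autonomous unpublished manuscript*

**Abstract**

Adaptive partition algorithms replace groups of scenarios by their averages, solve the aggregated problem, and split the groups that its solution prices incorrectly. The known iteration bounds grow linearly with the number of scenarios or exponentially with the number of variables. We consider convex problems on a compact subset of $\mathbb R^n$ whose scenario cost is a maximum of functions that are bounded by $M$, affine in the decision, and affine in a bounded $d$-dimensional random vector. It is shown that the aggregated optimal value is within $\varepsilon$ of the true one after $O(nd\ln^2(20M/\varepsilon))$ iterations, whatever the distribution and the number of scenarios. No stabilization is needed. The result applies to two-stage linear programs with fixed, relatively complete recourse and deterministic recourse costs. It also applies to minimizing certainty equivalent risk measures of linear losses, provided that groups are split at the tail cutoff of the aggregated problem. For $d=n+1$ and an unfavorable choice among optimal aggregated solutions, the bound is attained up to a factor $O(\ln^2(n\ln(20M/\varepsilon)))$.

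**Keywords:** Stochastic optimization, scenario aggregation, adaptive partition method, iteration complexity, risk measures, entropic barrier.

## 1 Introduction and Motivation

A stochastic program with many scenarios can often be solved through a few much smaller problems. One partitions the scenario set, aggregates each cell into a single scenario, and solves the resulting *master problem*. The partition is then refined so that the solution just found is evaluated correctly, and the process is repeated.

Espinoza and Moreno (2014) developed such a method for Conditional Value-at-Risk (CVaR). Rysz, Vinel, Krokhmal, and Pasiliao (2015) gave a related algorithm for a class of downside risk measures built from certainty equivalents, and proved that it stops within $N$ iterations on $N$ scenarios. Song and Luedtke (2015) formulated the *adaptive partition method* for two-stage linear programs with fixed recourse. They proved finite convergence, and showed that under simple recourse a small partition with the correct optimal value exists. Van Ackooij et al. (2018) added level stabilization, and Ramirez-Pico and Moreno (2022) extended the method to continuous distributions.

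These studies report far fewer iterations than the theory guarantees. The bound $N$ expresses only that every iteration creates a new cell. For general distributions, Forcier and Leclère (2022) obtained a bound of order $\varepsilon^{-n}$ for accuracy $\varepsilon$ and $n$ decision variables, as for the cutting-plane method of Kelley (1960). We are not aware of a better general bound.

In this work we prove that, for a bounded $d$-dimensional random vector and the costs described in Section 2, the master value is $\varepsilon$-accurate once the number of iterations exceeds

$$600\,(n+1)(d+1)\ln^2(20M/\varepsilon).$$

Here $M$ bounds the affine pieces of the scenario cost. The bound is independent of the distribution, of the number of scenarios, and of the number of pieces. It holds for every choice of master solutions and every refinement that evaluates them correctly. In particular, it covers the methods of Song and Luedtke and of Ramirez-Pico and Moreno, run without merging of cells. Examples with $d=n+1$ show that the factor $nd$ and the exponent of the logarithm cannot be reduced. The bound counts iterations, and the partitions themselves may become large.

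The proof has two parts. First, the cell of a typical scenario can be badly represented by its mean in only $O(d\ln(20M/\varepsilon))$ iterations. This argument resembles the analysis of the center-of-gravity method, with the entropic barrier of a cone (Güler, 1996; Bubeck and Eldan, 2019) in place of volume. Second, while the master value stalls, badly represented scenarios carry a fixed share of the difference between two dual solutions. These differences lie in a space of dimension at most $n+1$, which permits a counting argument borrowed from $\ell_1$ sampling (Clarkson, 2005; Dasgupta et al., 2009).

Section 2 introduces the problem class. Section 3 states the algorithm and proves the bound. Section 4 treats portfolio optimization and constructs the worst-case instances.

## 2 A Class of Stochastic Programs That Admit Scenario Aggregation

Call $b(x,\xi)$ *biaffine* if it is affine in each argument when the other is fixed. We consider

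$$F^*=\min_{x\in C}F(x),\qquad F(x)=g(x)+\mathsf E f(x,\xi),\qquad f(x,\xi)=\max_{b\in\mathcal B}b(x,\xi),\tag{1}$$

under the following assumptions.

**(A1)** *The set $C\subset\mathbb R^n$ is nonempty, compact, and convex, and $g$ is convex and continuous on $C$.*

**(A2)** *The random vector $\xi$ takes values in $[-1,1]^d$. The set $\mathcal B$ is a nonempty compact convex set of biaffine functions, each satisfying $|b|\le M$ on $C\times[-1,1]^d$.*

Any bounded random vector can be scaled into the cube. Convexity of $\mathcal B$ is no restriction, since taking the convex hull leaves $f$ unchanged. By (A2), each $b(x,\cdot)$ with $x\in C$ is $M$-Lipschitz in the norm $\|\cdot\|_\infty$, and so is $f(x,\cdot)$.

The main example is the fixed recourse function

$$f(x,\xi)=\min\{q^\top y:\ Wy=h(\xi)-T(\xi)x,\ y\ge0\},$$

where $h$ and $T$ are affine in $\xi$. Suppose that it is finite for all $x\in C$ and all $\xi$ in the support. On the convex hull of the support it then equals the maximum of $\lambda^\top(h(\xi)-T(\xi)x)$ over the finitely many basic dual feasible solutions $\lambda$. The algorithm evaluates $f$ only on this convex hull.

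### 2.1 Implementation of Downside Risk Measures

The risk measures studied by Rysz et al. (2015) are

$$\rho(X)=\min_\eta\ \eta+(1-\alpha)^{-1}v^{-1}\big(\mathsf E\,v((X-\eta)_+)\big),\qquad\alpha\in(0,1).\tag{2}$$

We assume that $v$ is continuously differentiable, strictly increasing, and convex on $[0,\infty)$, with $v(0)=0$. We also assume that the certainty equivalent $v^{-1}(\mathsf Ev(\cdot))$ is convex on the nonnegative random variables of every finite probability space. The choices $v(t)=t$, $t^p$, and $\lambda^t-1$ give CVaR, the higher-moment coherent risk measures (HMCR), and the log-exponential convex risk measures (LogExpCR).

One additional variable brings (2) to the form (1). For $u\in\mathbb R$ and $s>0$, put

$$\psi(u,s)=s+\frac{v(u_+)-v(s)}{v'(s)}.$$

This quotient is a standard device in the theory of quasi-arithmetic means (Losonczi, 1971).

**Proposition 1** *Let the loss $X(x,\xi)$ be biaffine, with $|X|\le B$ on $C\times[-1,1]^d$. For $0<\varepsilon\le B$, put $Y=3B/\alpha$ and $\sigma=(1-\alpha)\varepsilon$. Then $\psi$ is convex, and for every $x\in C$ the value of*

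$$\min\big\{\eta+(1-\alpha)^{-1}\mathsf E\psi(X(x,\xi)-\eta,s):\ \eta\in[-2B/\alpha,B],\ s\in[\sigma,Y]\big\}\tag{3}$$

*lies between $\rho(X(x,\xi))$ and $\rho(X(x,\xi))+\varepsilon$. The joint minimization over $(x,\eta,s)$ has the form (1) with $M=Y(1+4\Gamma)/(1-\alpha)$, where $\Gamma$ is the largest $\ell_1$-norm of a subgradient of $\psi$ on $[-Y,Y]\times[\sigma,Y]$.*

**Proof:** Let $c_\theta(y,s)$ be the certainty equivalent of a variable that equals $y\ge0$ with probability $\theta$ and equals $s$ otherwise. The functions $(c_\theta(y,s)-s)/\theta$ are convex in $(y,s)$, and they converge to $(v(y)-v(s))/v'(s)$ as $\theta\downarrow0$. The limit is therefore convex. It is nondecreasing in $y$, so $\psi$ is convex.

The objective in (2) equals $\eta$ for $\eta\ge B$. By Jensen's inequality it is at least $(-B-\alpha\eta)/(1-\alpha)$, which exceeds $B$ for $\eta<-2B/\alpha$. Hence the restriction on $\eta$ does not change (2). It also implies $|X-\eta|\le Y$.

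Fix $\eta$, and let $c\in[0,Y]$ be the certainty equivalent of $(X-\eta)_+$. Then
$$\mathsf E\psi(X-\eta,s)=s+(v(c)-v(s))/v'(s).$$
This is at least $c$ by convexity of $v$, and at most $s$ when $s\ge c$. Taking $s=\max\{c,\sigma\}$ proves the claim about (3).

On the stated rectangle, $\psi$ is the maximum of its supporting planes at points of the rectangle. These planes form a compact set. Since $\psi(\sigma,\sigma)=\sigma$, they are bounded there by $\sigma+4Y\Gamma$ in absolute value. Substituting $u=X(x,\xi)-\eta$ makes each of them biaffine in $((x,\eta,s),\xi)$. □

For CVaR, $\psi(u,s)=u_+$. The variable $s$ is then unnecessary and (3) is exact.

## 3 Adaptive Partition Algorithm

A *partition* $\mathcal P$ divides the sample space, up to a null set, into finitely many events of positive probability, called *cells*. Its master problem is

$$\min_{x\in C}F_{\mathcal P}(x),\qquad F_{\mathcal P}(x)=g(x)+\sum_{S\in\mathcal P}\mathsf P(S)\,f\big(x,\mathsf E[\xi\mid S]\big).\tag{4}$$

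By Jensen's inequality, $F_{\mathcal P}\le F$, and refining $\mathcal P$ cannot decrease $F_{\mathcal P}$. We use duality in the following form.

**Proposition 2** *For every partition $\mathcal P$ there is a random element $b$ of $\mathcal B$, constant on each cell, such that $g(x)+\mathsf Eb(x,\xi)\ge\min_CF_{\mathcal P}$ for all $x\in C$.*

**Proof:** If $b$ is constant on cells, then $\mathsf Eb(x,\xi)=\mathsf Eb(x,\mathsf E[\xi\mid\mathcal P])$. Thus $F_{\mathcal P}(x)$ is the maximum of $g(x)+\mathsf Eb(x,\xi)$ over the compact convex set $\mathcal B^{\mathcal P}$. This expression is convex in $x$ and affine in $b$, so the minimax theorem applies. □

The algorithm has a refinement tolerance $\delta\ge0$.

**Step 0:** Choose any partition $\mathcal P_1$, for instance the one with a single cell, and set $t=1$.

**Step 1:** Find any minimizer $x_t$ of $F_t=F_{\mathcal P_t}$ on $C$. Record the lower bound $L_t=F_t(x_t)$.

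**Step 2:** Choose any refinement $\mathcal P_{t+1}$ of $\mathcal P_t$ in which each cell $S$ has some $b_S\in\mathcal B$ with

$$b_S(x_t,\xi)\ge f(x_t,\xi)-\delta\quad\text{almost surely on }S.\tag{5}$$

Increase $t$ and return to Step 1.

For $\delta=0$, condition (5) is equivalent to $F_{t+1}(x_t)=F(x_t)$. To obtain (5) from this equality, take $b_S$ to be a maximizer at the mean of $S$. Then $f(x_t,\xi)-b_S(x_t,\xi)$ is nonnegative with mean zero on $S$. The usual rule, which groups the scenarios of each cell by their optimal dual solutions, satisfies (5) with $\delta=0$.

**Theorem 1** *Assume (A1) and (A2), and let $0<\varepsilon\le M$ and $0\le\delta\le\varepsilon/32$. In every run of the algorithm, $F^*-\varepsilon\le L_T\le F^*$ whenever*

$$T>600\,(n+1)(d+1)\ln^2(20M/\varepsilon).\tag{6}$$

### 3.1 A Bound on the Number of Informative Refinements

The results of this subsection hold for any nested sequence of partitions. We use two facts about log-concave densities:

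- Their linear images and their one-dimensional distribution functions are log-concave (Prékopa, 1973).
- A nonnegative random variable $V$ with such a density satisfies $\mathsf EV^k\le k!\,(\mathsf EV)^k$ for all integers $k\ge1$ (Karlin et al., 1961).

**Lemma 1** *If a real random variable $W$ has a log-concave density and $\mathsf EW\le1/2$, then for some $s\in\{0,1/2\}$,*
$$\mathsf E\big[e^{s(W-1)}\mathbf 1_{\{W\ge0\}}\big]\le e^{-1/11}.$$

**Proof:** Let $q=\mathsf P(W<0)$. If $q\ge1/10$, take $s=0$.

Otherwise let $\mu=\mathsf E[W\mid W\ge0]$, and let $\Phi$ be the distribution function of $W$. Markov's inequality gives $\Phi(2\mu)\ge1/2\ge5\Phi(0)$. By log-concavity, $\Phi(u)\le q\,5^{u/(2\mu)}$ for $u<0$. Integrating,
$$\mathsf E(-W)_+\le 2\mu q/\ln5\le\mu/8.$$
Hence $1/2\ge\mathsf EW\ge(9/10-1/8)\mu$, so $\mu\le2/3$. The moment inequality now gives $\mathsf E[e^{W/2}\mid W\ge0]\le(1-\mu/2)^{-1}\le3/2$. Since $\frac32e^{-1/2}<e^{-1/11}$, we may take $s=1/2$. □

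Fix $\zeta\in(0,1]$. For a cell $S$, let $D(S)$ be the convex hull of the support of $\xi$ given $S$, enlarged by adding the cube $[-\zeta,\zeta]^d$. Write $\xi_t=\mathsf E[\xi\mid\mathcal P_t]$, and let $S_t$ be the cell of $\mathcal P_t$ containing the random outcome.

**Proposition 3** *Let $\mathcal P_1,\dots,\mathcal P_{T+1}$ be successively finer partitions. There are positive $\mathcal P_{t+1}$-measurable random variables $r_t$, with $\mathsf E[r_t\mid\mathcal P_t]=1$, that have the following property. Call iteration $t$ **informative** for an outcome if some affine function $a$ on $\mathbb R^d$ satisfies*

$$a\ge0\ \text{ on }D(S_{t+1}),\qquad a(\xi_{t+1})>0,\qquad a(\xi_{t+1})\ge2r_t\,a(\xi_t).\tag{7}$$

*Then the number $\kappa$ of informative iterations $t\le T$ satisfies, almost surely,*

$$\kappa\le11\big(d\ln(2/\zeta)+(d+1)\ln\Pi\big),\tag{8}$$

*where $\Pi=r_1\cdots r_T$ and $\mathsf E\Pi=1$.*

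**Proof:** *The potential.* For a closed pointed convex cone $K\subset\mathbb R^{d+1}$ and $m\in\operatorname{int}K$, define

$$H(K,m)=\min_\theta\Big\{\theta^\top m+\ln\int_Ke^{-\theta^\top z}\,dz\Big\}.\tag{9}$$

The expression in braces is convex and lower semicontinuous in $\theta$. It is coercive because $K$ contains a ball around $m$, and it is finite exactly on the interior of the dual cone. The minimum is therefore attained in that interior.

A vector $\theta$ is a minimizer exactly when the probability density proportional to $e^{-\theta^\top z}$ on $K$ has mean $m$. The integral is homogeneous of degree $-(d+1)$ in $\theta$. It follows that a minimizer satisfies $\theta^\top m=d+1$, and that

$$H(K,rm)=H(K,m)+(d+1)\ln r,\qquad r>0.\tag{10}$$

For a cell $S$, let $K(S)$ be the cone generated by $\{1\}\times D(S)$, and let $m(S)=(1,\mathsf E[\xi\mid S])$. The enlargement by $\zeta$ makes $m(S)$ an interior point. Put $H(S)=H(K(S),m(S))$.

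*Its range.* For the cone over a convex body $D$ and a point $m$ with first coordinate 1, the choice $\theta=(d+1,0,\dots,0)$ in (9) gives $c_d+\ln\operatorname{vol}D$, where $c_d$ depends only on $d$. This choice is optimal when $m$ corresponds to the centroid of $D$.

The body $D(S)$ lies in $[-2,2]^d$ and contains the cube of side $2\zeta$ centered at $\mathsf E[\xi\mid S]$. Since $H(K,m)$ is nondecreasing in $K$,

$$c_d+d\ln(2\zeta)\le H(S)\le c_d+d\ln4.\tag{11}$$

*One refinement.* Let $K,m$ correspond to $S_t$, and let $K',m'$ correspond to $S_{t+1}$, so that $K'\subseteq K$. Let $\theta$ be the minimizer for $(K,m)$, and let $\nu$ be the associated probability distribution on $K$. Define
$$r_t=\theta^\top m'/(d+1)>0.$$
Since $\mathsf E[m'\mid\mathcal P_t]=m$, we have $\mathsf E[r_t\mid\mathcal P_t]=1$, and thus $\mathsf E\Pi=1$.

Put $\bar m=m'/r_t$, so that $\theta^\top\bar m=\theta^\top m$. For any vector $\ell$ and scalar $s$, using $\theta-s\ell$ in (9) gives

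$$H(K',\bar m)\le H(K,m)+\ln\int_{K'}e^{s\,\ell^\top(z-\bar m)}\,\nu(dz).\tag{12}$$

With $s=0$, the last term is at most zero.

Suppose that iteration $t$ is informative. Extend $a$ from $\{1\}\times\mathbb R^d$ to a linear function $\ell^\top z$, scaled so that $\ell^\top\bar m=1$. By (7), $\ell^\top z\ge0$ on $K'$ and $\ell^\top m\le1/2$. Under $\nu$, the variable $W=\ell^\top z$ has a log-concave density and mean at most $1/2$. By Lemma 1, some $s$ makes the last term of (12) at most $-1/11$.

Together with (10), these two cases give
$$H(S_{t+1})\le H(S_t)+(d+1)\ln r_t-\tfrac1{11}\mathbf 1_{\{t\text{ is informative}\}}.$$
Summing over $t$ and applying (11) proves (8). □

### 3.2 Proof of Theorem 1

Let $\mathcal Q$ be any partition and put $\tau=\min_CF_{\mathcal Q}$. It suffices to prove $L_T\ge\tau-\varepsilon$. Indeed, $f$ is $M$-Lipschitz in $\xi$, so partitions induced by fine grids make $\tau$ arbitrarily close to $F^*$.

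Consider an iteration $t_0\le T$ with $\Delta=\tau-L_{t_0}>\varepsilon$. Note that $\Delta\le2M$. The *phase* starting at $t_0$ is the set of consecutive iterations
$$I=\{t:\ t_0\le t\le T,\ L_t\le L_{t_0}+\Delta/8\}.$$
We claim that

$$|I|\le77\,(n+1)(d+1)\ln(20M/\Delta).\tag{13}$$

*Two dual solutions.* Let $b^\circ$ and $b^*$ be given by Proposition 2 for $\mathcal P_{t_0}$ and $\mathcal Q$, respectively. For $t\in I$, define the random variables
$$A_t=b^*(x_t,\xi)-b^\circ(x_t,\xi),\qquad e_t=f(x_t,\xi_t)-b^\circ(x_t,\xi_t)\ge0.$$
Since $b^\circ$ is constant on the cells of $\mathcal P_t$, the variable $e_t$ is $\mathcal P_t$-measurable and
$$\mathsf Ee_t=L_t-g(x_t)-\mathsf Eb^\circ(x_t,\xi).$$
The defining inequalities of $b^\circ$ and $b^*$ now give

$$\mathsf Ee_t\le L_t-L_{t_0}\le\Delta/8,\qquad\mathsf EA_t\ge\tau-L_t\ge7\Delta/8.\tag{14}$$

*Informative outcomes carry a fixed share of $A_t$.* Apply Proposition 3 with $\zeta=\Delta/(64M)$. Let $E_t$ be the event that iteration $t$ is informative. It is a union of cells of $\mathcal P_{t+1}$.

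On a cell $S\in\mathcal P_{t+1}$, take $b_S$ from (5) and define the affine function
$$a(y)=b_S(x_t,y)-b^\circ(x_t,y)+\Delta/16.$$
Since $b^\circ\le f$ and $\delta\le\Delta/32$, we have $a\ge\Delta/32$ on the support of $\xi$ given $S$, and hence on its convex hull. The function $a$ is $2M$-Lipschitz and $2M\zeta=\Delta/32$, so $a\ge0$ on $D(S)$.

Next, $b^*\le f$ and (5) give $(A_t)_+\le a(\xi)$ almost surely on $S$. Also, $b_S\le f$ gives $a(\xi_t)\le e_t+\Delta/16$. If $S$ lies outside $E_t$, then (7) fails for this function $a$, and therefore
$$\mathsf E[(A_t)_+\mid S]\le a(\xi_{t+1})\le2r_t\,(e_t+\Delta/16).$$

We sum over these cells, using $\mathsf E[r_t\mid\mathcal P_t]=1$ and (14):
$$\mathsf E\big[(A_t)_+\mathbf 1_{E_t^c}\big]\le2(\Delta/8+\Delta/16)=3\Delta/8\le\tfrac37\,\mathsf E(A_t)_+.$$
Since $\mathsf EA_t>0$, we also have $\mathsf E(A_t)_+\ge\frac12\mathsf E|A_t|$. Consequently,

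$$\mathsf E\big[|A_t|\mathbf 1_{E_t}\big]\ge\tfrac27\,\mathsf E|A_t|,\qquad t\in I.\tag{15}$$

*Counting the iterations.* The random elements $b^\circ$ and $b^*$ are fixed throughout the phase and are affine in $x$. All the $A_t$ therefore lie in one subspace of $L^1$ of dimension at most $n+1$.

By Auerbach's lemma, this subspace has a basis of unit vectors $U_i$ whose coordinate functionals have norm one. Hence $|A_t|\le\mathsf E|A_t|\cdot\sum_i|U_i|$ almost surely. The random variable
$$w=\max_{t\in I}\frac{|A_t|}{\mathsf E|A_t|}$$
thus satisfies $1\le\mathsf Ew\le n+1$. By (14) and $|A_t|\le2M$, it also satisfies $w\le3M/\Delta$.

The elementary inequality $w\ln\Pi\le w\ln w+\Pi-w$, together with $\mathsf E\Pi=1$, yields
$$\mathsf E[w\ln\Pi]\le(n+1)\ln(3M/\Delta).$$
Dividing (15) by $\mathsf E|A_t|$, summing over $I$, and applying (8), we obtain
$$\tfrac27|I|\le\mathsf E[w\kappa]\le11(n+1)(d+1)\Big(\ln\frac{128M}{\Delta}+\ln\frac{3M}{\Delta}\Big).$$
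Since $128\cdot3<20^2$, this proves (13).

*Counting the phases.* Start the first phase at iteration 1. Start each further phase immediately after the previous one, as long as $t\le T$ and $\tau-L_t>\varepsilon$. The gap at the start of the $i$-th phase is at most $2M(7/8)^{i-1}$. The number of phases is therefore at most
$$1+\frac{\ln(2M/\varepsilon)}{\ln(8/7)}\le7.5\ln(20M/\varepsilon).$$
Since $77\cdot7.5<600$, (6) and (13) show that the phases contain fewer than $T$ iterations in total. Hence $\tau-L_T\le\varepsilon$. □

### 3.3 Approximate and Exact Solutions

Theorem 1 concerns optimal values. It has the following consequences for solutions.

**Corollary 1** *Assume the conditions of Theorem 1, including (6).*

(i) *Some convex combination $\bar x$ of $x_1,\dots,x_T$ satisfies $F(\bar x)\le L_T+\varepsilon$.*

(ii) *If $g$ is $\mu$-strongly convex and $f(\cdot,y)$ is $G$-Lipschitz on $C$ for all $y\in[-1,1]^d$, both in the Euclidean norm, then $F(x_T)-L_T\le\varepsilon+2G\sqrt{2\varepsilon/\mu}$.*

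**Proof:** The first $T$ iterations are also a valid run for the problem with $C$ replaced by the convex hull of $x_1,\dots,x_T$. Theorem 1 for that problem gives (i).

For (ii), let $x^*$ minimize $F$. Strong convexity gives $\frac\mu2\|x_T-x^*\|^2\le F_T(x^*)-L_T\le\varepsilon$. The function $F-F_T$ is $2G$-Lipschitz, and its value at $x^*$ is at most $\varepsilon$. □

The bound (6) does not involve $g$. One can therefore secure the strong convexity in (ii) by adding a small quadratic term to the objective.

With integer data, a polylogarithmic dependence on $N$ suffices for an exact solution.

**Corollary 2** *Suppose that there are $N$ equiprobable scenarios $\xi^j\in\mathbb Z^d$, that $C$ is a polytope, that $g$ is linear, and that $f$ is the maximum of finitely many biaffine functions. Let all scenario entries and all coefficients be integers of absolute value at most $U$. If $\delta=0$ and Step 1 selects the lexicographically smallest minimizer, then $L_T=F(x_T)=F^*$ for some $T=O(n^5d\ln^2(2ndNU))$.*

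**Proof:** For every partition, including the partition into single scenarios,
$$NF_{\mathcal P}(x)=Ng(x)+\sum_{S\in\mathcal P}\max_b\sum_{j\in S}b(x,\xi^j).$$
This function is piecewise linear with integer coefficients. Its pieces are separated by hyperplanes whose coefficients are integers of absolute value at most $2N(d+1)U^2$. By Cramer's rule, each vertex of the induced subdivision of $C$ has numerators and a common denominator bounded by $V=n!\,(2N(d+1)U^2)^n$.

Associate with such a vertex the vector $(F_{\mathcal P}(x),x^{(1)},\dots,x^{(n)})$. Corresponding entries of two such vectors, even for different partitions, are either equal or differ by at least $1/(NV^2)$.

Let $\gamma=1/(8NV^3)$, and add $\sum_i\gamma^ix^{(i)}$ to $g$. The perturbed objective values order these vectors lexicographically, and they separate distinct vectors by at least $\gamma^n/(2NV^2)$. The given run is thus also a run for the perturbed problem.

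After scaling $\xi$, apply Theorem 1 with $M=(n+1)(d+1)U^2V$ and $\varepsilon=\gamma^n/(4NV^2)$. It follows that $(L_T,x_T)=(F^*,x^*)$, where $x^*$ is the lexicographically smallest solution of (1). Finally, $\ln(20M/\varepsilon)=O(n^2\ln(2ndNU))$. □

**Remark 1** A problem $\min\{g_0(x):F(x)\le0,\ x\in C\}$ with convex continuous $g_0$ can be treated by bisection on the objective level $\beta$. Run the algorithm on the set $C\cap\{g_0\le\beta\}$ when it is nonempty. Either $L_T>0$ and the level is unattainable, or the set contains a point with $F\le\varepsilon$. This costs one more logarithmic factor. We make no claim about masters that carry the aggregated constraint directly.

## 4 Examples: Portfolio Optimization and Worst-Case Instances

### 4.1 Portfolio Optimization with Downside Risk Measures

Consider minimizing the risk (2) of the loss $X(x,\xi)=-\xi^\top x$ over a compact convex set of portfolios of $n$ assets. Assume that returns are bounded, and let $B$, $Y$, $\sigma$, $\Gamma$, and $M$ be as in Proposition 1. We apply the algorithm to formulation (3).

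Given a master solution $(x_t,\eta_t,s_t)$, split each cell into its tail part $\{X(x_t,\xi)>\eta_t\}$ and the remainder. One supporting plane is exact on the remainder, because $\psi(\cdot,s_t)$ is constant on $(-\infty,0]$. For CVaR, one plane is also exact on the tail part. For other measures, divide the tail part further into single scenarios, or into loss bands of width $(1-\alpha)\varepsilon/(64\Gamma)$. In each case (5) holds with $\delta=\varepsilon/32$.

Proposition 1 and Theorem 1 give the following result.

**Corollary 3** *With this refinement rule and $0<\varepsilon\le B$, the master value is within $\varepsilon$ of the minimal risk after $O(n^2\ln^2(20M/\varepsilon))$ iterations, for every return distribution satisfying the stated bounds.*

For HMCR of order $p\ge1$, which includes CVaR, one has $\Gamma\le2(Y/\sigma)^p$. The iteration bound becomes
$$O\Big(n^2p^2\ln^2\frac{B}{\alpha(1-\alpha)\varepsilon}\Big).$$
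For LogExpCR one has $\Gamma\le2\lambda^Y$, and the bound becomes
$$O\Big(n^2\Big(\frac{B\ln\lambda}{\alpha}+\ln\frac{B}{\alpha(1-\alpha)\varepsilon}\Big)^2\Big).$$

For CVaR started from one cell, $T$ iterations cut the space of returns by $T$ hyperplanes and create at most $(T+1)^n$ cells. With a fixed number of assets, the size of the master problems is therefore also polylogarithmic in $1/\varepsilon$.

**Remark 2** The rule above uses the cutoff $\eta_t$ of the master problem. Espinoza and Moreno (2014) and Rysz et al. (2015) instead recompute the cutoff from the full loss distribution, and Theorem 1 does not cover that rule by itself. Since Step 2 permits additional splitting, one may split at both cutoffs and retain the bound.

### 4.2 Instances That Nearly Attain the Bound

The product of the dimensions and the square of the logarithm both appear already for simple recourse.

**Theorem 2** *Let $k,R\ge1$ be integers and put $J=kR$. There is a problem (1) with the following data:*

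- *dimensions $n=3k$ and $d=n+1$, and $N=J(J+1)+1$ equiprobable scenarios;*
- *a polytope $C$ and a linear function $g$;*
- *a scenario cost equal to the positive part of a biaffine loss.*

*For this problem, some run with $\delta=0$ that starts from one cell satisfies $F^*-L_t>\varepsilon$ for all $t\le N-1$, where $\Lambda=\ln(20M/\varepsilon)=O(R\ln(2kR))$. In particular, this run needs*
$$\Omega\big(nd\,\Lambda^2/\ln^2(n\Lambda)\big)$$
*iterations to reach accuracy $\varepsilon$.*

**Proof:** *The feasible set.* Order the $J$ pairs $c=(r,i)$, with $1\le r\le R$ and $1\le i\le k$, lexicographically. Let $u\in\mathbb R^{2k}$ have coordinates $u_i,u_i'$. Let $p_c$ be the point with $u_i=4^{-r}$, $u_i'=16^{-r}$, and all other coordinates zero. Put
$$\ell_c(u)=2\cdot4^ru_i-16^ru_i',\qquad\omega_c=64^{-r},\qquad G_c=\sum_{c'\ge c}\omega_{c'}\ell_{c'}.$$

With $\varphi(y)=y(2-y)$, the value $\ell_{(r,i)}(p_{(r',i')})$ equals $\varphi(4^{r-r'})$ if $i=i'$, and zero otherwise. Hence

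$$\ell_c(p_{c'})\le0\ \ (c'<c),\qquad\ell_c(p_c)=1,\qquad0\le\ell_c(p_{c'})\le\tfrac7{16}\ \ (c'>c).\tag{16}$$

For $c=(r,i)$, the point $p_c$ maximizes $G_c$ over the convex hull of all the points. To check this, we distinguish three cases.

- At points preceding $p_c$, we have $G_c\le0$.
- At all points $p_{(r,i')}$ with $i'\ge i$, the value is the same, namely $\omega_c\big(1+\sum_{j=1}^{R-r}64^{-j}\varphi(4^j)\big)\ge\frac23\omega_c$.
- At points with first index greater than $r$, we have $G_c\le(\frac7{16}+\frac1{63})\omega_c<\frac23\omega_c$.

The decision is $x=(u,z)$, with $C=\operatorname{conv}\{p_c\}\times[0,1]^k$ and $g=-\sum_c\omega_c\ell_c$.

*The scenarios.* One scenario has the constant loss $-(J+1)$. The others form $J$ groups. Group $c$ consists of a *leader*, with loss $\omega_c\ell_c(u)$, and $J$ *followers*, with losses
$$2\ell_c(u)-1-(J+2)^sz_h,\qquad1\le h\le k,\quad1\le s\le R.$$
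Number the followers by increasing $h$ and, for equal $h$, by decreasing $s$.

The objective is $g$ plus the sum of the positive parts of all losses. Multiplying the losses by $N$ expresses this sum as an expectation. A cell contributes to the master the positive part of the sum of its losses. The leaders offset $g$, so $F^*\ge0$.

*The run.* In each iteration we split cells according to whether the loss is positive. There is one stage for each $c$, taken in order. At the start of stage $c$, every scenario of an earlier group forms a cell by itself, and all remaining scenarios form one cell, the *pool*.

The cells of the earlier leaders show that throughout this stage

$$F_t(u,z)\ge-G_c(u)\ge-G_c(p_c).\tag{17}$$

Every iterate of the stage has $u=p_c$. By (16), earlier leaders then have nonnegative losses, and all other scenarios outside group $c$ have nonpositive losses. The iterate therefore attains (17), and is optimal for the master, provided that every cell meeting group $c$ has nonpositive total loss.

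First take $z=0$. All $J+1$ losses of group $c$ lie in $(0,1]$. The constant scenario makes the total loss of the pool nonpositive, so this iterate is optimal. The refinement separates group $c$ from the pool as one cell.

Next, for $j=1,\dots,J$, let follower $j$ have indices $(h,s)$. Take
$$z_{h'}=1\ \ (h'<h),\qquad z_h=(J+1)(J+2)^{-s},\qquad z_{h'}=0\ \ (h'>h).$$
Followers preceding $j$ have negative losses, and follower $j$ has loss $-J$. The leader and the later followers have losses in $(0,1]$.

The cell consisting of the leader and followers $j,\dots,J$ thus has total loss at most $1-j\le0$. This iterate is again optimal, and the refinement separates only follower $j$. After $j=J$, the whole group consists of single-scenario cells, and the next stage begins.

The stages take $J(J+1)=N-1$ iterations. In each of them $L_t\le-\frac23\cdot64^{-R}$, so we may take $\varepsilon=\frac12\cdot64^{-R}$.

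*The parameters.* After multiplication by $N$, all loss coefficients are at most $U=2N(J+16)^R$ in absolute value. Let $\xi\in[-1,1]^{n+1}$ be the coefficient vector divided by $U$. Since $C\subseteq[0,1]^n$, (A2) holds with $M=(n+1)U$. Thus $R\le\Lambda=O(R\ln(2kR))$, which gives $R=\Omega(\Lambda/\ln(n\Lambda))$. The claim follows from $N-1\ge k^2R^2$. □

**Remark 3** The same construction applies to minimizing a linear function plus $\mathsf{CVaR}_\alpha$. Add a scenario with zero loss and probability $\max\{\alpha,1-\alpha\}$, keep it as a separate cell from the start, and rescale the other losses. Then $\eta=0$ is optimal in every master problem, and the run above remains valid.

## 5 Conclusions

For convex stochastic programs with bounded data, whose scenario costs are maxima of biaffine functions, the adaptive partition algorithm produces an $\varepsilon$-accurate lower bound in $O(nd\ln^2(20M/\varepsilon))$ iterations, independently of the number of scenarios. This class contains two-stage linear programs with fixed, relatively complete recourse and deterministic recourse costs. Up to an error $\varepsilon$, it also contains the minimization of certainty equivalent risk measures of linear losses. For $d=n+1$ and arbitrary selection of master solutions, the bound is optimal up to a factor $O(\ln^2(n\ln(20M/\varepsilon)))$. It remains open whether a comparable bound holds when cells are merged so that every master problem has polynomial size.
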